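\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\def\nat{\mathbb{N}}
\def\exrls{(-\infty,\infty]}
\def\argmin{\operatornamewithlimits{\arg\min}}
\def\cldom{\operatorname{\overline{dom}}}

\begin{document}
\title[The proximal point algorithm from one inequality]{The proximal point algorithm in CAT(0) spaces from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ba\v{c}\'ak proved that, in a complete CAT(0) space, the proximal point algorithm converges weakly to a minimizer of a convex lower semicontinuous function, provided a minimizer exists and the step sizes have infinite sum. We give a short self-contained proof. The standard resolvent inequality is applied first at the iterates, and then at an asymptotic center with the iterates as test points. Neither weak compactness nor weak lower semicontinuity is needed. The argument also covers the gradient flow.
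\end{abstract}

\maketitle

\section{Introduction}

The proximal point algorithm (PPA) minimizes a convex lower semicontinuous (lsc) function by solving a sequence of quadratically penalized problems. In Hilbert spaces it is due to Martinet \cite{martinet}, Rockafellar \cite{rocka}, and Br\'ezis and Lions \cite{brezis}. Ferreira and Oliveira \cite{feroli} studied it on manifolds of nonpositive curvature, and Ba\v{c}\'ak \cite{bacak} established its weak convergence in all complete CAT(0) spaces.

The estimates in Ba\v{c}\'ak's proof are brief. To turn them into a convergence statement, however, he draws on a theory of weak convergence in CAT(0) spaces that was built up in several earlier papers \cite{bss,jost-p,kp}.

\emph{We show that this theory can be left out: the inequality that gives the estimates also identifies the limit.}

\subsection{Proximal point algorithm}
Let $(X,d)$ be a metric space and let $f:X\to\exrls$ be a function, always assumed not to be identically $\infty.$ Given $x_0\in X$ and step sizes $\lambda_n>0,$ the PPA is the iteration
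\begin{equation}\label{eq:ppa}
x_n=\argmin_{y\in X}\left[f(y)+\frac1{2\lambda_n}d(x_{n-1},y)^2\right],\qquad n\in\nat.
\end{equation}
G\"uler \cite{guler} showed that it may fail to converge strongly even when $X$ is a Hilbert space and $f$ is a convex lsc function with a minimizer.

\subsection{CAT(0) spaces}
A geodesic metric space is CAT(0) if
\begin{equation}\label{eq:cat}
d(x,\gamma_t)^2\leq(1-t)d(x,\gamma_0)^2+td(x,\gamma_1)^2-t(1-t)d(\gamma_0,\gamma_1)^2
\end{equation}
for all points $x,$ all constant speed geodesics $\gamma:[0,1]\to X,$ and all $t\in(0,1).$ A function on such a space is \emph{convex} if it is convex along each of these geodesics. We use no geometry beyond \eqref{eq:cat}.

\subsection{Resolvents and semigroups}\label{subsec:res}
Let $f$ be convex and lsc on a complete CAT(0) space. The \emph{resolvent} $J_\lambda x,$ for $\lambda>0,$ is the unique minimizer of $2\lambda f+d(x,\cdot)^2,$ see \cite{jost-o,mayer}. Thus \eqref{eq:ppa} reads $x_n=J_{\lambda_n}x_{n-1}.$ The inequality of the title is
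\begin{equation}\label{eq:key}
d(J_\lambda x,y)^2+2\lambda f(J_\lambda x)\leq d(x,y)^2+2\lambda f(y),\qquad x,y\in X.
\end{equation}
It is well known \cite[Section 3.5]{survey}, and we reprove it in Section~\ref{sec:prelim}.

The \emph{gradient flow} of $f$ is defined on the closure $\cldom f$ of $\{f<\infty\}$ by
\begin{equation}\label{eq:flow}
T_\lambda x=\lim_{n\to\infty}\left(J_{\lambda/n}\right)^nx,\qquad\lambda>0.
\end{equation}
By \cite[Theorem 1.13]{mayer}, this limit exists and $T_{\lambda+\mu}=T_\lambda T_\mu.$ We take this construction of the flow as given. It plays no part in the proof for the PPA.

\subsection{Main results}
We reprove Theorems 1.4 and 1.5 of \cite{bacak}, with the same hypotheses and the same definition of weak convergence (see Section~\ref{subsec:weak}).

\begin{thm}[Ba\v{c}\'ak]\label{thm:ppa}
Suppose that a convex lsc function $f:X\to\exrls$ on a complete CAT(0) space attains its minimum. If $\lambda_n>0$ and $\sum_n\lambda_n=\infty,$ then for each $x_0\in X$ the iterates \eqref{eq:ppa} converge weakly to a minimizer of $f.$
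\end{thm}

\begin{thm}[Ba\v{c}\'ak]\label{thm:flow}
For $X$ and $f$ as in Theorem~\ref{thm:ppa} and each $x\in\cldom f,$ the curve $T_\lambda x$ converges weakly to a minimizer of $f$ as $\lambda\to\infty.$
\end{thm}

The first half of our proof is the usual computation \cite{bacak,guler}. Inequality \eqref{eq:key}, with an iterate as $x$ and a minimizer as $y,$ shows that $(x_n)$ is a minimizing sequence whose distance to each minimizer is nonincreasing. The simplification lies in the second half. We use \eqref{eq:key} again, now with the iterates as $y$ and their asymptotic center as $x,$ and read off that the center minimizes $f$ (Lemma~\ref{lem:center}). We have not seen this step in earlier proofs, and it is all that we claim as new.

Let us compare. Besides the existence of resolvents and asymptotic centers, the proof in \cite{bacak} uses
\begin{enumerate}
\item metric projections and their Alexandrov angle property;
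\item the existence of weakly convergent subsequences of bounded sequences;
\item the weak closedness of closed convex sets;
\item the weak lower semicontinuity of convex lsc functions;
\item a criterion for weak convergence of Fej\'er monotone sequences in terms of their weak cluster points.
\end{enumerate}
The first four are neither used nor reproved here. Since we never extract a weakly convergent subsequence, the fifth shrinks to the observation that two functions which agree on a set, and have their unique minimizers in it, have the same minimizer. This observation is familiar; compare \cite[Proposition 3.3]{bss}, \cite[Proposition 2.8]{lns} and \cite[Lemma 3.2]{ab}. One could also avoid weak compactness by combining it with projections onto the sublevel sets $\{f\leq\min f+\varepsilon\}$ and letting $\varepsilon\to0.$ Lemma~\ref{lem:center} makes that argument unnecessary too.

The idea of comparing an asymptotic center with its image under a map is Edelstein's \cite{edel}. Its closest use to ours is by Leu\c{s}tean, Nicolae and Sipo\c{s} \cite[Theorem 3.5]{lns}; see also Kohsaka \cite[Theorem 4.5]{kohsaka}. The argument of \cite{lns} applies to more general families of maps. It needs nonexpansiveness, a comparison of resolvents of different orders, and the monotonicity of $d(x_{n-1},x_n)/\lambda_n,$ the last two in order to show that $d(x_n,J_\lambda x_n)\to0.$ It also assumes $\sum_n\lambda_n^2=\infty,$ which excludes $\lambda_n=1/n.$ None of this is required below, because the error term in \eqref{eq:key} involves only $f(x_n).$ The recent treatment of monotone vector fields by Chaipunya and Kohsaka \cite[Section 5]{ck} works with tangent spaces and again concludes through weak cluster points.

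Two further facts can be read off from Section~\ref{sec:proof}.

\begin{rem}[Function values]
Estimate \eqref{eq:sum} contains the known rate \cite{bacak,guler}: for each minimizer $c,$
$$f(x_n)-\min f\leq\frac{d(x_0,c)^2}{2(\lambda_1+\dots+\lambda_n)}.$$
\end{rem}

\begin{rem}[Other metric spaces]
Geodesics, convexity and lower semicontinuity enter the proof of Theorem~\ref{thm:ppa} only through Section~\ref{sec:prelim}. Its conclusion therefore holds for $x_n=J_{\lambda_n}x_{n-1}$ in any metric space in which every bounded sequence has a unique asymptotic center, for any function $f$ that attains its minimum and any maps $J_\lambda$ that satisfy \eqref{eq:key}.
\end{rem}

\section{Preliminaries}\label{sec:prelim}
From now on $X$ and $f$ are as in Theorem~\ref{thm:ppa}. We subtract a constant so that $\min f=0,$ and put $C=\{f=0\}.$

Everything in this section is standard. It shows that the objects in Theorem~\ref{thm:ppa} are well defined, and yields \eqref{eq:key} along the way. We include the proofs so that the theorem rests on no quoted result.

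\subsection{Strongly convex functions}
The following is a case of \cite[Proposition 2.2.17]{book}.

\begin{lem}\label{lem:min}
Let $g:X\to[0,\infty]$ be lsc and not identically $\infty,$ and suppose that
\begin{equation}\label{eq:strong}
g(\gamma_t)\leq(1-t)g(\gamma_0)+tg(\gamma_1)-t(1-t)d(\gamma_0,\gamma_1)^2
\end{equation}
for all geodesics $\gamma:[0,1]\to X$ and all $t\in(0,1).$ Then $g$ has a unique minimizer $z,$ and
$$g(z)+d(z,y)^2\leq g(y),\qquad y\in X.$$
\end{lem}

\begin{proof}
Taking $t=\frac12$ gives $\frac12d(p,q)^2\leq g(p)+g(q)-2\inf g$ for all $p,q\in X.$ So a minimizing sequence is Cauchy, and its limit $z$ is a minimizer since $g$ is lsc. If $\gamma$ runs from $z$ to $y,$ then $g(z)\leq g(\gamma_t)$ and \eqref{eq:strong} give $g(z)+(1-t)d(z,y)^2\leq g(y).$ Letting $t\to0$ proves the inequality, and hence uniqueness.
\end{proof}

By \eqref{eq:cat}, the lemma applies to $g=2\lambda f+d(x,\cdot)^2.$ Hence $J_\lambda x$ is well defined, and
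$$2\lambda f(J_\lambda x)+d(x,J_\lambda x)^2+d(J_\lambda x,y)^2\leq2\lambda f(y)+d(x,y)^2.$$
Dropping the second term gives \eqref{eq:key}.

\subsection{Weak convergence}\label{subsec:weak}
For a bounded sequence $u=(u_n)$ in $X,$ put
$$\omega_u(y)=\limsup_{n\to\infty}d(y,u_n)^2,\qquad y\in X.$$
This function is finite, it is continuous because $\sqrt{\omega_u}$ is $1$-Lipschitz, and it satisfies \eqref{eq:strong} by \eqref{eq:cat}. By Lemma~\ref{lem:min} it has a unique minimizer, called the \emph{asymptotic center} of $u.$

A bounded sequence \emph{converges weakly} to $z$ if all of its subsequences have asymptotic center $z.$ A bounded curve $(y_\lambda)_{\lambda>0}$ converges weakly to $z$ as $\lambda\to\infty$ if $(y_{t_n})$ does so whenever $t_n\to\infty.$

\section{Proofs of the theorems}\label{sec:proof}

The next lemma takes the place of the weak convergence theory.

\begin{lem}\label{lem:center}
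If $u=(u_n)$ is bounded and $f(u_n)\to0,$ then the asymptotic center $z$ of $u$ lies in $C.$
\end{lem}

\begin{proof}
Put $x=z,$ $y=u_n$ and $\lambda=1$ in \eqref{eq:key}, and take the upper limit:
$$\omega_u(J_1z)+2f(J_1z)\leq\omega_u(z).$$
Since $f\geq0$ and $z$ is the only minimizer of $\omega_u,$ we get $J_1z=z,$ and then $f(z)=0.$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ppa}]
Apply \eqref{eq:key} with $x=x_{n-1}$ and $\lambda=\lambda_n.$ The choice $y=x_{n-1}$ gives $f(x_n)\leq f(x_{n-1}),$ and the choice $y=c\in C$ gives
$$d(x_n,c)^2+2\lambda_nf(x_n)\leq d(x_{n-1},c)^2.$$
Thus $d(x_n,c)$ is nonincreasing, and by summation
\begin{equation}\label{eq:sum}
d(x_n,c)^2+2(\lambda_1+\dots+\lambda_n)f(x_n)\leq d(x_0,c)^2.
\end{equation}
Hence $(x_n)$ is bounded, and $f(x_n)\to0$ because $\sum_n\lambda_n=\infty.$

Let $u$ be any subsequence of $(x_n).$ By Lemma~\ref{lem:center}, its asymptotic center lies in $C,$ and is therefore the unique minimizer of $\omega_u|_C.$ But for $c\in C$ the value $\omega_u(c)=\lim_nd(x_n,c)^2$ does not depend on $u.$ So all subsequences have the same asymptotic center $z\in C,$ which means that $(x_n)$ converges weakly to $z.$
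\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Apply \eqref{eq:sum} to $n$ steps of size $\lambda/n$ and let $n\to\infty.$ By \eqref{eq:flow} and the lower semicontinuity of $f,$
$$d(T_\lambda x,c)^2+2\lambda f(T_\lambda x)\leq d(x,c)^2,\qquad x\in\cldom f,\quad c\in C.$$
So the curve $T_\lambda x$ is bounded, and $f(T_\lambda x)\to0$ as $\lambda\to\infty.$ Replacing $x$ by $T_\mu x$ shows that $d(T_\lambda x,c)$ is nonincreasing in $\lambda.$

Now let $u=(T_{t_n}x),$ where $t_n\to\infty.$ By Lemma~\ref{lem:center}, the asymptotic center of $u$ is the unique minimizer on $C$ of the function $c\mapsto\omega_u(c)=\lim_{\lambda\to\infty}d(T_\lambda x,c)^2.$ It is thus the same point $z\in C$ for every choice of $(t_n).$ Subsequences of $u$ are again of this form, so $T_\lambda x$ converges weakly to $z.$
\end{proof}

\end{document}
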